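# When the MYCIN and EMYCIN Certainty Factors Agree: a Short Proof and a Correction

Claude

*Autonomous unpublished manuscript*

The certainty factor model can be run with two numbers per hypothesis, as in MYCIN, or with one, as in EMYCIN. L.C. van der Gaag showed that the two-number scheme departs from its probabilistic definition, and concluded that both schemes yield the same certainty factors. Her proof of the latter result treats a single combination step whose operands carry exact measures of belief and disbelief. We prove the first result, and the second under this same assumption, in a few lines each. We also show that the second result is false if the assumption is dropped. Along a derivation on which the two-number scheme is defined, the schemes agree at every step if and only if the operands of each conjunction and disjunction are comparable in a natural order.

## 1. INTRODUCTION

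E.H. Shortliffe and B.G. Buchanan designed the certainty factor model for reasoning with uncertain rules in MYCIN [1]. A hypothesis receives a measure of belief and a measure of disbelief. Both are defined from probabilities, but both are computed by approximation rules, after which they are condensed into a certainty factor. EMYCIN propagates the certainty factor alone [2]. There are thus three certainty factors: the probabilistic one, $CF$; the one obtained from the approximated measures, $CF'$; and the one propagated directly, $\overline{CF}$.

In [3], L.C. van der Gaag formalises the model and collects her main results in a diagram of three relations:

1. The approximated measures are not restrictions of the exact ones (her Theorem 4.1).
2. $CF'$ is not a restriction of $CF$ (her Theorem 5.1).
3. $CF'=\overline{CF}$ (her Theorem 5.2).

The third is the concluding theorem of her paper, and its scope needs care. It is printed without a hypothesis. It is inferred, however, from four propositions about a single step, whose proofs substitute exact measures for the approximated measures of the operands. **Read as a statement about all derivations, it is false**, as Example 4.1 shows. We prove (1) and (2) as stated, and (3) under the assumption used in [3]. We then replace that assumption by a necessary and sufficient condition.

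In [3], relation (3) is obtained by expanding a quotient of measures for each combination function and distinguishing cases. We work in the opposite direction and recover the measures from the certainty factor: an exact pair of measures consists of the positive and negative parts of one number. Three of the four propositions then become immediate, and the fourth is a substitution.

Several ingredients are known. J.B. Adams [4] and D. Heckerman [6] exhibited conflicts between the model and its probabilistic definition before [3]. That the EMYCIN function for rules with a common conclusion is a rescaled addition or multiplication goes back to P. Hájek [5] and Heckerman [6]; see also B. De Baets and J. Fodor [7], and the recent account by T. Tammet, P. Järv and D. Draheim [8]. This representation concerns one of the four combination functions. We do not need it for (3), but borrow it for the extension in Section 4.2. The order used there is the truth order of M.L. Ginsberg's bilattices [9]. We know of no earlier mention of the failure of (3), though we have not examined van der Gaag's later thesis [10].

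## 2. THE MODEL IN TERMS OF PAIRS

This section restates the definitions of [3]. We write belief and disbelief together as a pair. We also keep only the derivation as an argument, since it determines its premise and its conclusion.

### 2.1. Preliminaries

Let $P$ be a probability function on a finite set $\Omega$. Atomic propositions name events, and $\wedge$ and $\vee$ are read as intersection and union. The atom $u$ stands for the user's knowledge. A finite set of *rules* $e\to h$ is given, where $h$ is an atom and $e$ is a conjunction of disjunctions of atoms.

**DEFINITION 2.1.** A rule $e\to h$ is a *derivation* of $h$ from $e$. If $D_1$ and $D_2$ derive $e_1$ and $e_2$ from $u$, then the following are *compound derivations* from $u$:

1. $D_1\circ(e_1\to h)$, deriving $h$, for each rule $e_1\to h$;
2. $D_1\mid D_2$, deriving $e_1\vee e_2$;
3. $D_1\mathbin{\&}D_2$, deriving $e_1\wedge e_2$;
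4. $D_1\parallel D_2$, deriving $h$, if $e_1$ and $e_2$ are the same atom $h$.

Put $\iota(u\to h)=\emptyset$, and $\iota(e\to h)=e$ for $e\ne u$. Extend $\iota$ to all derivations by reading $\circ$ and $\mid$ as union, and $\&$ and $\parallel$ as intersection. The *conditioning event* of a compound derivation $D$ is $u\cap\iota(D)$. That of a rule $e\to h$ is $e$. We use this also for $e=u$, where the formula of [3], taken literally, would condition the user's data on the empty set.

### 2.2. The Exact Measures

For real $x$, write $x^+=\max\{0,x\}$ and $x^-=\max\{0,-x\}$. For $(b,d)\in[0,1]^2$ other than $(1,1)$, put
$$c(b,d)=\frac{b-d}{1-\min\{b,d\}}.$$

**DEFINITION 2.2.** Let $D$ have conclusion $h$ and conditioning event $A$, with $P(A)>0$. The *exact pair* $M(D)=(MB(D),MD(D))$ is given by
$$MB(D)=\frac{(P(h|A)-P(h))^+}{1-P(h)},\qquad MD(D)=\frac{(P(h|A)-P(h))^-}{P(h)},$$
where a quotient with denominator $0$ is taken to be $1$. We put $CF(D)=c(M(D))$.

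Call a pair in $[0,1]^2$ *pure* if one of its components is zero. Every exact pair is pure: for $0<P(h)<1$ one of the numerators vanishes, and otherwise the pair is $(1,0)$ or $(0,1)$. The pure pairs are precisely the pairs
$$[x]=(x^+,x^-),\qquad -1\le x\le 1,$$
and they satisfy $c([x])=x$.

### 2.3. The Two Approximation Schemes

**DEFINITION 2.3.** The *combination functions* act as follows on pairs $s=(b,d)$ and $t=(b',d')$, and on numbers $x,y\in[-1,1]$:
$$\begin{aligned}
s\circ t&=c(s)^+\,t, & x\circ y&=x^+y,\\
s\mid t&=(\max\{b,b'\},\min\{d,d'\}), & x\mid y&=\max\{x,y\},\\
s\mathbin{\&}t&=(\min\{b,b'\},\max\{d,d'\}), & x\mathbin{\&}y&=\min\{x,y\}.
\end{aligned}$$
In $s\circ t$ the pair $t$ is required to be pure, as the pair of a rule always is. Furthermore,
$$s\parallel t=(b+b'-bb',\ d+d'-dd'),$$
except that if one component equals $1$, the other is reset to $0$. If both equal $1$, the result is undefined. Finally,
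$$x\parallel y=\begin{cases}
x+y-xy & \text{if } x,y>0,\\[1mm]
\dfrac{x+y}{1-\min\{|x|,|y|\}} & \text{if } -1<xy\le0,\\[3mm]
x+y+xy & \text{if } x,y<0,
\end{cases}$$
which is undefined for $xy=-1$.

Throughout, $\odot$ stands for any one of $\circ$, $\mid$, $\&$ and $\parallel$.

**DEFINITION 2.4.** On rules, $\overline M=M$ and $\overline{CF}=CF$. On compound derivations,
$$\overline M(D_1\odot D_2)=\overline M(D_1)\odot\overline M(D_2),\qquad \overline{CF}(D_1\odot D_2)=\overline{CF}(D_1)\odot\overline{CF}(D_2).$$
We write $\overline M=(\overline{MB},\overline{MD})$ and $CF'(D)=c(\overline M(D))$.

## 3. AN ANALYSIS OF THE APPROXIMATED MEASURES

Relations (1) and (2) follow together from S.N. Bernstein's classical example of events that are pairwise, but not mutually, independent.

**EXAMPLE 3.1.** Let $P$ be uniform on $\{1,2,3,4\}$, and let
$$u=\{1,2\},\quad e=\{1,3\},\quad h_1=\{1,4\},\quad h_2=\{2,3\}.$$
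Consider $D_i=(u\to e)\circ(e\to h_i)$ for $i=1,2$. As $h_i$ is independent of $e$, the rule $e\to h_i$ has the pair $(0,0)$. Hence $\overline M(D_i)=(0,0)$ and $CF'(D_i)=0$. But the conditioning event of $D_i$ is $u\cap e=\{1\}$. So $MB(D_1)=MD(D_2)=CF(D_1)=1$. ∎

If inequivalent formulas are required to name different events, one may add an outcome of probability zero for each truth assignment to the atoms. This changes no value, here or in Example 4.1. We have proved the following.

**THEOREM 3.1.** *In general, $\overline{MB}$ is not a restriction of $MB$, $\overline{MD}$ is not a restriction of $MD$, and $CF'$ is not a restriction of $CF$.*

## 4. AN ANALYSIS OF THE APPROXIMATED CERTAINTY FACTORS

Section 4.1 contains the whole proof of relation (3) for exact operands. Section 4.2 examines what happens without that assumption.

### 4.1. Exact Operands

**PROPOSITION 4.1.** *For $x,y\in[-1,1]$ we have $c([x]\odot[y])=x\odot y$, each side being defined when the other is.*

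**PROOF.** Positive and negative parts commute with multiplication by a nonnegative number. Moreover $x^+$ is nondecreasing and $x^-$ is nonincreasing in $x$. Therefore
$$[x]\circ[y]=[x^+y],\qquad [x]\mid[y]=[\max\{x,y\}],\qquad [x]\mathbin{\&}[y]=[\min\{x,y\}].$$
Applying $c$ settles these three functions.

For $\parallel$ we may ignore the reset, because $c(1,d)=1$ and $c(b,1)=-1$ for $b,d<1$. By symmetry let $x\ge y$. In the three clauses defining $x\parallel y$, the pair $[x]\parallel[y]$ is respectively
$$(x+y-xy,\ 0),\qquad (|x|,\ |y|),\qquad (0,\ -x-y-xy),$$
and $c$ returns the expression in that clause. In the remaining case $(x,y)=(1,-1)$, both sides are undefined. ∎

**THEOREM 4.1.** *Let $D=D_1\odot D_2$. Suppose that the operands are exact, that is, $\overline M(D_i)=M(D_i)$ and $\overline{CF}(D_i)=CF(D_i)$ for $i=1,2$. Then $CF'(D)=\overline{CF}(D)$, each side being defined when the other is.*

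**PROOF.** Put $x_i=CF(D_i)$. Exact pairs are pure, so $\overline M(D_i)=[x_i]$. Hence
$$CF'(D)=c([x_1]\odot[x_2])=x_1\odot x_2=\overline{CF}(D).\qquad∎$$

This is the content of Propositions 5.2–5.5 of [3], which make up the proof of Theorem 5.2 there.

### 4.2. Arbitrary Operands

Theorem 4.1 cannot simply be iterated. A step need not preserve exactness, and the pair $(|x|,|y|)$ above shows that it need not even preserve purity.

**EXAMPLE 4.1.** Let $P$ be uniform on $\{1,\dots,6\}$, and let
$$u=\{1,4\},\quad e_1=\{1,2,4\},\quad e_2=\{1,4,5\},$$
$$p=\{1,2,3\},\quad q=\{1,2,6\},\quad h=\{1,2,3,5,6\}.$$
We use the following rules, whose pairs are computed from Definition 2.2.

| Rule | Exact pair |
|---|---|
| $u\to e_1$, $\ u\to e_2$, $\ p\vee q\to h$ | $(1,0)$ |
| $e_1\to p$ | $(1/3,0)$ |
| $e_2\to p$ | $(0,1/3)$ |
| $u\to q$ | $(0,0)$ |

Consider
$$D_p=\big((u\to e_1)\circ(e_1\to p)\big)\parallel\big((u\to e_2)\circ(e_2\to p)\big),\qquad D_q=(u\to q).$$
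Then $\overline M(D_p)=(1/3,1/3)$ and $\overline M(D_q)=(0,0)$, and $\overline{CF}$ is $0$ on both derivations. It follows that $\overline M(D_p\mid D_q)=(1/3,0)$, so
$$CF'(D_p\mid D_q)=1/3,\qquad \overline{CF}(D_p\mid D_q)=0.$$
The rule $p\vee q\to h$ passes these two different values on to the goal $h$. Likewise, $D_p\mathbin{\&}D_q$ receives the values $-1/3$ and $0$. ∎

In this example $D_p$ and $D_q$ both have conditioning event $u$, which is independent of $p$ and of $q$. So $CF$, $CF'$ and $\overline{CF}$ all vanish on both operands. Exactness of the certainty factors alone therefore does not suffice in Theorem 4.1. Nor can the equality be rescued by replacing $\max$ with another function of two certainty factors: the operands of $D_q\mid D_q$ also have certainty factors $0$ and $0$, but there $CF'=0$.

To find the exact extent of the failure, order the pairs by
$$(b,d)\le(b',d')\quad\text{iff}\quad b\le b'\text{ and }d\ge d'.$$
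Then $s\mid t$ is the least upper bound of $s$ and $t$, and $s\mathbin{\&}t$ is their greatest lower bound.

All values of $\overline M$ lie in
$$S=[0,1)^2\cup\{(1,0),(0,1)\}.$$
Indeed, rules and $\circ$ give pure pairs, and the other three functions preserve $[0,1)^2$. If an operand is the greatest pair $(1,0)$ or the least pair $(0,1)$, these three functions return one of their operands whenever they are defined.

**PROPOSITION 4.2.** *Let $s,t\in S$, with $t$ pure if $\odot$ is $\circ$. The equality $c(s\odot t)=c(s)\odot c(t)$ always holds for $\circ$ and $\parallel$, each side being defined when the other is. For $\mid$ and for $\&$, it holds if and only if $s$ and $t$ are comparable.*

**PROOF.** For $\circ$, use $s\circ[y]=[c(s)^+y]$. For the other functions, put
$$\lambda(b,d)=\frac{1-d}{1-b}\in[0,\infty].$$
We have $c=\lambda-1$ where $\lambda\le1$, and $c=1-1/\lambda$ where $\lambda\ge1$. Thus $c$ is a strictly increasing function of $\lambda$.

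Since $1-(b+b'-bb')=(1-b)(1-b')$, and likewise for $d$, we have $\lambda(s\parallel t)=\lambda(s)\lambda(t)$. The undefined case corresponds exactly to $0\cdot\infty$. So the existence and the value of $c(s\parallel t)$ depend only on $c(s)$ and $c(t)$. We may therefore replace $s$ and $t$ by $[c(s)]$ and $[c(t)]$, and apply Proposition 4.1.

Finally, $\lambda$ is strictly increasing on $S$, and hence so is $c$. If $s$ and $t$ are comparable, then $s\mid t$ is the larger of them, and $c(s\mid t)=\max\{c(s),c(t)\}$. If they are not, then $s\mid t$ lies strictly above both, and $c(s\mid t)>\max\{c(s),c(t)\}$. Reversing the order gives the statement for $\&$. ∎

**THEOREM 4.2.** *Let $D$ be a derivation for which $\overline M(D)$ is defined. The following statements are equivalent.*

1. *$\overline{CF}$ is defined and equals $CF'$ on $D$ and on all its subderivations.*
2. *At each step $D_1\mid D_2$ or $D_1\mathbin{\&}D_2$ of $D$, the pairs $\overline M(D_1)$ and $\overline M(D_2)$ are comparable.*

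**PROOF.** The two functions agree on rules. Suppose they agree on the operands of a step. By Proposition 4.2 they agree on its result, except precisely when the step is a conjunction or disjunction of incomparable pairs. This shows that (1) implies (2), and by induction that (2) implies (1). ∎

Any two pure pairs are comparable, and impurity can first arise only where $\parallel$ joins a confirming and a disconfirming derivation. So condition (2) holds for every derivation without such a conflict. It also holds for every derivation without conjunctions and disjunctions. Exactness is needed in neither case.

### 4.3. Summary

Figure 4.1 collects the relations we have proved.

$$\begin{array}{ccl}
M & \xrightarrow{\ c\ } & CF\\
\ne & & \ne\quad\text{in general (Theorem 3.1)}\\
\overline M & \xrightarrow{\ c\ } & CF'\\
& & =\quad\text{under the conditions of Theorem 4.1 or 4.2}\\
& & \overline{CF}
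\end{array}$$

FIGURE 4.1. The relations between the functions.

## 5. CONCLUSION

The two negative results of [3] follow from one example with four outcomes. The positive result, for a step with exact operands, follows from writing an exact pair as $(x^+,x^-)$. It does not extend to all derivations, because one number cannot distinguish balanced evidence from absent evidence, whereas the two-number functions for conjunction and disjunction can. Theorem 4.2 gives the precise condition for agreement throughout a derivation.

We have not revisited the sufficient conditions in [3] under which a step agrees with probability theory, since the three relations do not depend on them. Nor have we studied how often incomparable pairs occur in actual rule bases.
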